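\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\xs}{\boldsymbol{x}^\star}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\eye}{\mathbf{I}}

\title{An Elementary Proof of Second-order Convergence\\
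for Bregman-divergence based Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Zhu, Tang, and Wakin proved that four Bregman-divergence based methods, two
of them alternating, converge almost surely to a second-order stationary point
of any coercive, relatively smooth Kurdyka--\L ojasiewicz function. Their proof
computes a Jacobian for each method, locates an unstable eigenvalue, and invokes
the center-stable manifold theorem. This work proves the full theorem without
any of these three steps. We write the four methods as one iteration and show
that it obeys one descent inequality. At a strict saddle, this inequality forces
a quadratic form, given by a shifted Hessian, to grow geometrically on the
difference of two nearby trajectories. The points trapped near the saddle
therefore meet each line in a fixed direction at most once, and so they form a
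null set. The proof uses only calculus and basic measure theory, and it applies
to any number of blocks.
\end{abstract}

\section{Introduction}
We are interested in the unconstrained problem
\begin{equation}\label{problem}
\minimize_{\x\in\R^n} f(\x),
\end{equation}
where $f\in\calC^2$ may be nonconvex and $\nabla f$ need not be globally
Lipschitz. A point $\xs$ is \emph{critical} if $\nabla f(\xs)=\mathbf 0$. A
critical point is \emph{second-order stationary} if $\nabla^2f(\xs)\succeq0$,
and is a \emph{strict saddle} otherwise. The main theorem of Li, Zhu, Tang, and
Wakin \cite{LZTW} guarantees almost sure convergence to a second-order
stationary point for the Bregman versions of gradient descent (B-GD), proximal
point minimization (B-PPM), proximal alternating linearized minimization
(B-PALM), and proximal alternating minimization (B-PAM). Our purpose is to give
a short, self-contained proof of that theorem.

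\subsection{The Relative Smoothness Condition}
The four methods rely on relative smoothness \cite{BBT,LFN,BSTV} in place of a
Lipschitz gradient. To treat them together, we split
$\R^n=E_1\oplus\cdots\oplus E_m$ into $m\ge1$ blocks of coordinates. We write
$\nabla_i$ and $\nabla^2_{ii}$ for the partial gradient and Hessian in block
$i$, and $\|\cdot\|$ for the Euclidean and spectral norms.

\begin{definition}[Bregman Divergence]
For any $h\in\calC^1$, convex or not, let
\[
D_h(\y,\x)=h(\y)-h(\x)-\langle\nabla h(\x),\y-\x\rangle .
\]
\end{definition}

\begin{definition}[Relative Smoothness]
A function $h\in\calC^2$ is \emph{block strongly convex} if it is strongly
convex on every affine subspace $\x+E_i$, with a modulus that may depend on the
subspace. Given such an $h$ and $L>0$, we call $f$ \emph{$L$-relatively smooth}
w.r.t.\ $h$ if
\begin{equation}\label{eqn:relative}
L\nabla^2_{ii}h(\x)\pm\nabla^2_{ii}f(\x)\succeq0,
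\qquad\forall~\x\in\R^n,~i=1,\dots,m.
\end{equation}
\end{definition}

For $m=1$ this is the relative smoothness of \cite{LZTW}. For $m=2$, their
$(L_1,L_2)$-relative bi-smoothness gives \eqref{eqn:relative} with
$L=\max\{L_1,L_2\}$, and their two bi-Bregman divergences are the restrictions
of $D_h(\y,\x)$ to $\y-\x\in E_1$ and to $\y-\x\in E_2$.

\subsection{The Stable Manifold Approach}
The usual way to prove that an iteration $\x_{k+1}=g(\x_k)$ avoids strict
saddles is that of Lee et al.\ \cite{Lee}. One shows that the Jacobian $Dg$ has
an eigenvalue of modulus greater than one at each strict saddle, and then
applies the center-stable manifold theorem \cite[Theorem III.7]{Shub}.

For alternating methods the first step takes work, since $Dg$ is a nonsymmetric
product of block matrices. Lee et al.\ handle coordinate descent through growth
estimates and Gelfand's formula, while Song, Shen, and Shi \cite{SSS} use
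Rouch\'e's theorem. The proof in \cite{LZTW} symmetrizes a determinant and
follows an eigenvalue along a path of matrices, once for B-PALM and again for
B-PAM. The recent analysis of Bregman ADMM \cite{LZL} also uses a determinant
reduction. The second step rests on the construction of an invariant graph; see
Mu\c{s}at and Boumal \cite{MB} for a recent account and a non-autonomous
extension.

\subsection{The Descent Condition}
We replace both steps by a direct use of the inequality that already drives
first-order convergence.

\begin{definition}[Descent Map]
A map $g:\R^n\to\R^n$ is a \emph{descent map} for $f$ if for every $c\in\R$
there is an $a>0$ such that
\begin{equation}\label{eqn:descent}
f(\x)-f(g(\x))\ge\frac a2\Big(\|\nabla f(\x)\|^2+\|g(\x)-\x\|^2\Big)
\qquad\text{whenever } f(\x)\le c.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:descent}
Suppose $f\in\calC^2$ is coercive and $L$-relatively smooth w.r.t.\ a block
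strongly convex $h\in\calC^2$. Then, for either update rule in
Algorithm~\ref{alg} below, the map $g:\x_k\mapsto\x_{k+1}$ is well defined, is a
$\calC^1$ diffeomorphism of $\R^n$, and is a descent map for $f$.
\end{lemma}

We prove Lemma~\ref{lem:descent} in Appendix~\ref{app}. It is the only place
where the form of the algorithm matters.

\subsection{Main Results}

\begin{algorithm}[ht]
\caption{Cyclic Bregman Method}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $h$ and $L$ satisfying \eqref{eqn:relative}, a step size
$\eta\in(0,1/L)$, and one of the two rules below
\STATE \textbf{Initialization:} $\x_0$
\STATE \textbf{Recursion:} Given $\x_k$, put $\y_0=\x_k$, compute
$\y_1,\dots,\y_m$ by the chosen rule, and set $\x_{k+1}=\y_m$:
\begin{align}
\text{(linearized)}\quad
\y_i&=\argmin_{\y\in\y_{i-1}+E_i}
\langle\nabla f(\y_{i-1}),\y-\y_{i-1}\rangle+\frac1\eta D_h(\y,\y_{i-1}),
\label{eqn:lin}\\
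\text{(proximal)}\quad
\y_i&=\argmin_{\y\in\y_{i-1}+E_i} f(\y)+\frac1\eta D_h(\y,\y_{i-1}).
\label{eqn:prox}
\end{align}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} contains the four methods of \cite{LZTW}, with the same
range of step sizes:
\begin{itemize}
\item[1)] rule \eqref{eqn:lin} is B-GD for $m=1$ and B-PALM for $m=2$;
\item[2)] rule \eqref{eqn:prox} is B-PPM for $m=1$ and B-PAM for $m=2$.
\end{itemize}
We work under two assumptions. The Kurdyka--\L ojasiewicz (KL) property is
recalled in Definition~\ref{def:KL}.

\begin{assumption}\label{assump:f}
The objective $f\in\calC^2$ has the KL property and is coercive, that is,
$f(\x)\to\infty$ as $\|\x\|\to\infty$.
\end{assumption}

\begin{assumption}\label{assump:h}
The kernel $h\in\calC^2$ is block strongly convex, and \eqref{eqn:relative}
holds.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{assump:f}--\ref{assump:h} hold. For every $\x_0$, the
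iterates of Algorithm~\ref{alg} converge to a critical point of $f$. For every
$\x_0$ outside a Lebesgue-null set, the limit is second-order stationary. In
particular, B-GD, B-PPM, B-PALM, and B-PAM converge to a second-order stationary
point with probability one whenever $\x_0$ has an absolutely continuous law.
\end{theorem}

We make three remarks.

First, the cases $m=1,2$ give the main theorem of \cite{LZTW} at full strength.
That paper also lists lower-boundedness of $f$ and (bi) super-coercivity of $h$,
which follow from coercivity and strong convexity, respectively. Strict saddles
may be non-isolated and may have singular Hessians, and $h$ need not be
separable or jointly convex.

Second, the entire proof consists of Section~\ref{sec:analysis} and
Appendix~\ref{app}. Its deepest tools are the inverse function theorem and
Fubini's theorem. It uses neither of the two results imported in \cite{LZTW},
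namely the KL convergence theorem of \cite{BSTV} and the avoidance theorem of
\cite{Lee}. The main saving is that we only bound the set of trapped points, and
never construct a manifold containing it. Table~\ref{tab} compares the
arguments.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Proof & Smoothness & Formula for $Dg$ & Unstable eigenvalue via & Stable manifold\\
\midrule
Lee et al.\ \cite{Lee} & Lipschitz & used & Gelfand's formula & used\\
Song et al.\ \cite{SSS} & Lipschitz & used & Rouch\'e's theorem & used\\
Li et al.\ \cite{LZTW} & relative & used & determinant reduction & used\\
This work & relative & not needed & not needed & not needed\\
\bottomrule
\end{tabular}
\caption{Ingredients of saddle-avoidance proofs for block methods.}\label{tab}
\end{table}

Finally, several ideas are borrowed. Rewriting a linearized step as a proximal
step with another kernel appears in \cite[Theorem 4.1]{ATP}.
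Section~\ref{sec:first} is the classical \L ojasiewicz argument \cite{AMA,ABRS},
and the countable covering in Section~\ref{sec:finish} is from \cite{PP,Lee}.
The closest precedent for Section~\ref{sec:second} is the treatment of
coordinate descent in \cite{Lee}. There the Hessian form is shown to grow along
the \emph{linearized} iteration, using the explicit Jacobian, in order to find
an unstable eigenvalue. Quadratic forms that increase on differences of orbits,
known as cone conditions, are standard in dynamics \cite{Lew,Zgl}. Comparing two
starting points along a direction of negative curvature is the coupling idea of
Jin et al.\ \cite{Jin}. What is new, to our knowledge, is that
\eqref{eqn:descent} alone yields a cone condition for the \emph{nonlinear} map,
with the explicit matrix $\nabla^2f(\xs)+\varepsilon^2\eye$.

\section{A Stylized Application}
Since $m$ is arbitrary, the application to polynomials in \cite{LZTW} extends to
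problems with more than two factors, such as least-squares tensor factorization
with a squared-norm regularizer. Kernels of polynomial growth go back to
\cite{LFN,BSTV}. This section is not used later.

\begin{corollary}
Let $f$ be a coercive polynomial of degree $d\ge2$ and let
$h(\x)=(1+\|\x\|^2)^{d/2}$. Then there is an $L>0$ for which
Theorem~\ref{thm:main} applies to every partition into blocks.
\end{corollary}

\begin{proof}
We have $\nabla^2h(\x)\succeq d(1+\|\x\|^2)^{d/2-1}\eye$, while the entries of
$\nabla^2f$ are polynomials of degree at most $d-2$. Hence $h$ is strongly
convex and $L\nabla^2h\pm\nabla^2f\succeq0$ for some $L$. Taking diagonal blocks
gives \eqref{eqn:relative}. Every real-analytic function has the KL property
\cite{Loj}.
\end{proof}

\section{Convergence Analysis}\label{sec:analysis}

\subsection{The Ingredient for First-order Convergence}\label{sec:first}

\begin{definition}[KL Property, cf.\ \cite{ABRS}]\label{def:KL}
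The function $f$ has the KL property if for each critical point $\xs$ there are
$r,\tau>0$ and a continuous concave $\psi:[0,\tau)\to[0,\infty)$, differentiable
on $(0,\tau)$ and with $\psi(0)=0$, such that
\begin{equation}\label{eqn:KL}
\psi'\big(f(\x)-f(\xs)\big)\,\|\nabla f(\x)\|\ge1
\quad\text{if } \|\x-\xs\|<r \text{ and } 0<f(\x)-f(\xs)<\tau.
\end{equation}
\end{definition}

The inequality $|f(\x)-f(\xs)|^\theta\le C\|\nabla f(\x)\|$ with
$\theta\in[0,1)$, which is the definition used in \cite{LZTW}, gives
\eqref{eqn:KL} with $\psi(t)=Ct^{1-\theta}/(1-\theta)$.

\begin{theorem}\label{thm:first}
Under Assumption~\ref{assump:f}, every orbit $\x_k=g^k(\x_0)$ of a descent map
$g$ converges to a critical point of $f$.
\end{theorem}

\begin{proof}
Take $a$ from \eqref{eqn:descent} with $c=f(\x_0)$. The orbit stays in the
compact set $\{f\le c\}$, so it has a cluster point $\xs$, and
$e_k:=f(\x_k)-f(\xs)$ decreases to $0$. By \eqref{eqn:descent},
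$\nabla f(\x_k)\to\mathbf 0$, so $\xs$ is critical. If some $e_k=0$, then
\eqref{eqn:descent} makes the orbit constant from that index on, and we are
done.

Otherwise, take $r,\tau,\psi$ from Definition~\ref{def:KL} and discard finitely
many terms so that $0<e_k<\tau$. Put $V_k=\|\x_k-\xs\|+\psi(e_k)/a$. Whenever
$V_k<r$, concavity, \eqref{eqn:descent}, and \eqref{eqn:KL} give
\begin{align*}
\psi(e_k)-\psi(e_{k+1})&\ge\psi'(e_k)(e_k-e_{k+1})\\
&\ge a\,\psi'(e_k)\|\nabla f(\x_k)\|\,\|\x_{k+1}-\x_k\|
\ge a\|\x_{k+1}-\x_k\|,
\end{align*}
and hence $V_{k+1}\le V_k$. A subsequence of $V_k$ tends to $0$, so $V_k$ is
eventually nonincreasing and tends to $0$. Thus $\x_k\to\xs$.
\end{proof}

\subsection{The Ingredient for Second-order Convergence}\label{sec:second}

\begin{theorem}\label{thm:second}
Let $g\in\calC^1$ be a descent map for $f\in\calC^2$, and let $\xs$ be a strict
saddle with $g(\xs)=\xs$. Then there is an open ball $U$ centered at $\xs$ whose
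trapped set
\[
T(U):=\{\x:\ g^k(\x)\in U \text{ for all } k\ge0\}
\]
has Lebesgue measure zero.
\end{theorem}

\begin{proof}
Write $\mA=\nabla^2f(\xs)$, $\mM=Dg(\xs)$, and
$Q(\vv)=-\langle\vv,\mA\vv\rangle$. With $c=f(\xs)+1$, inequality
\eqref{eqn:descent} holds near $\xs$ for a fixed $a>0$. For $\x=\xs+t\vv$ and
$t\to0$, we have
\begin{align*}
g(\x)&=\xs+t\mM\vv+o(t), & f(\x)&=f(\xs)-\tfrac{t^2}{2}Q(\vv)+o(t^2),\\
\nabla f(\x)&=t\mA\vv+o(t), & f(g(\x))&=f(\xs)-\tfrac{t^2}{2}Q(\mM\vv)+o(t^2).
\end{align*}
Dividing \eqref{eqn:descent} by $t^2/2$ and passing to the limit yields
\begin{equation}\label{eqn:Q}
Q(\mM\vv)\ge Q(\vv)+a\|\mA\vv\|^2+a\|\mM\vv-\vv\|^2,\qquad\forall~\vv\in\R^n.
\end{equation}

\smallskip\noindent\textbf{(1) Showing that a shifted Hessian form grows under
$\mM$.}
Let $-\lambda$ be the negative eigenvalue of $\mA$ closest to zero, with unit
eigenvector $\vu$. Fix $\varepsilon>0$ so small that $2\varepsilon\le a\lambda$,
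$\varepsilon+\varepsilon^2\le a$, and $\varepsilon^2<\lambda$. Define
\[
P(\vv):=Q(\vv)-\varepsilon^2\|\vv\|^2,
\qquad\text{so that}\qquad P(\vu)=\lambda-\varepsilon^2>0.
\]
Every eigenvalue $\mu$ of $\mA$ satisfies $\mu^2\ge-\lambda\mu$, so
$\|\mA\vv\|^2\ge\lambda Q(\vv)$. This gives the first estimate below, and
Young's inequality gives the second:
\[
a\|\mA\vv\|^2\ge\frac{2\varepsilon}{\lambda}\|\mA\vv\|^2\ge2\varepsilon Q(\vv),
\qquad
\|\mM\vv\|^2\le(1+\varepsilon)\|\vv\|^2
+\Big(1+\frac1\varepsilon\Big)\|\mM\vv-\vv\|^2.
\]
Combining them with \eqref{eqn:Q} and $\varepsilon^2(1+1/\varepsilon)\le a$, we
obtain
\begin{equation}\label{eqn:P}
P(\mM\vv)\ge(1+2\varepsilon)Q(\vv)-\varepsilon^2(1+\varepsilon)\|\vv\|^2
=(1+2\varepsilon)P(\vv)+\varepsilon^3\|\vv\|^2 .
\end{equation}

\smallskip\noindent\textbf{(2) Showing that it grows under $g$.}
On the compact unit sphere, \eqref{eqn:P} has slack $\varepsilon^3$. By
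continuity and homogeneity, there is thus a $\delta>0$ such that
$P(\mB\vv)\ge(1+2\varepsilon)P(\vv)$ for all $\vv$ whenever
$\|\mB-\mM\|\le\delta$. Let $U$ be an open ball centered at $\xs$ on which
$\|Dg-\mM\|\le\delta$. For $\x,\y\in U$ we have $g(\x)-g(\y)=\mB(\x-\y)$, where
$\mB=\int_0^1Dg(\y+t(\x-\y))\,dt$ is within $\delta$ of $\mM$. Therefore
\begin{equation}\label{eqn:cone}
P\big(g(\x)-g(\y)\big)\ge(1+2\varepsilon)P(\x-\y),\qquad\forall~\x,\y\in U.
\end{equation}

\smallskip\noindent\textbf{(3) Showing that $T(U)$ is null.}
If $\x,\y\in T(U)$, then \eqref{eqn:cone} can be iterated, giving
\[
P\big(g^k(\x)-g^k(\y)\big)\ge(1+2\varepsilon)^kP(\x-\y),\qquad\forall~k\ge0.
\]
The left side is bounded because $U$ is bounded, so $P(\x-\y)\le0$. As
$P(t\vu)>0$ for $t\ne0$, each line parallel to $\vu$ contains at most one point
of $T(U)$. The set $T(U)=\bigcap_{k\ge0}g^{-k}(U)$ is Borel, so it is null by
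Fubini's theorem.
\end{proof}

The shift by $\varepsilon^2\|\vv\|^2$ is what accommodates singular Hessians.
Inequality \eqref{eqn:Q} need not have any slack on the kernel of $\mA$, whereas
\eqref{eqn:P} has slack in every direction and so survives the passage from
$\mM$ to $g$.

\subsection{Convergence of B-GD, B-PPM, B-PALM, and B-PAM}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:descent}, the iteration map $g$ is a descent map and a
$\calC^1$ diffeomorphism. By Theorem~\ref{thm:first}, every orbit converges to a
critical point, and this limit is fixed by $g$ because $g$ is continuous.

The balls of Theorem~\ref{thm:second} cover the set of strict saddles fixed by
$g$. Since $\R^n$ is second countable, countably many of them, say
$U_1,U_2,\dots$, already cover it. An orbit converging to a strict saddle
eventually stays in some $U_j$, so its initial point belongs to
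\[
\bigcup_{j}\bigcup_{k\ge0}g^{-k}\big(T(U_j)\big).
\]
Each $g^{-k}$ is $\calC^1$, hence locally Lipschitz, and so maps null sets to
null sets. This countable union is therefore null.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:descent}}\label{app}

\begin{proof}
Put $\phi=h/\eta-f$ for rule \eqref{eqn:lin} and $\phi=h/\eta$ for rule
\eqref{eqn:prox}. Since
\[
f(\y)+D_{h/\eta-f}(\y,\x)
=f(\x)+\langle\nabla f(\x),\y-\x\rangle+\tfrac1\eta D_h(\y,\x),
\]
both rules read $\y_i=g_i(\y_{i-1})$, where
\begin{equation}\label{eqn:gi}
g_i(\x):=\argmin_{\y\in\x+E_i} f(\y)+D_\phi(\y,\x).
\end{equation}
In either case, \eqref{eqn:relative} shows that $\nabla^2_{ii}\phi$ and
$\nabla^2_{ii}(f+\phi)$ are both $\succeq(1/\eta-L)\nabla^2_{ii}h$. Hence $\phi$
and $f+\phi$ are block strongly convex.

\smallskip\noindent\textbf{(1) Showing that $g$ is a diffeomorphism.}
Fix $i$. The objective in \eqref{eqn:gi} is $f+\phi$ plus an affine function, so
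it has a unique minimizer $\y\in\x+E_i$, characterized by
\begin{equation}\label{eqn:opt}
\nabla_i(f+\phi)(\y)=\nabla_i\phi(\x).
\end{equation}
For a block strongly convex $w\in\calC^2$, let $G_w(\x)$ be the vector $\x$ with
its $i$th block replaced by $\nabla_iw(\x)$. The gradient of a strongly convex
function on a Euclidean space is a bijection, so $G_w$ is a bijection of $\R^n$.
Also $\det DG_w=\det\nabla^2_{ii}w>0$, so $G_w$ is a $\calC^1$ diffeomorphism by
the inverse function theorem. Now \eqref{eqn:opt} says that
$g_i=G_{f+\phi}^{-1}\circ G_\phi$. Hence $g=g_m\circ\cdots\circ g_1$ is a
$\calC^1$ diffeomorphism.

\smallskip\noindent\textbf{(2) Showing that $g$ is a descent map.}
Given $c$, coercivity provides a closed ball $K\supseteq\{f\le c\}$. By
compactness there are $\sigma,\rho>0$ such that, on $K$, we have
$\nabla^2_{ii}\phi\succeq\sigma\eye$ for all $i$, and $\nabla f$ and
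$\nabla\phi$ are $\rho$-Lipschitz. Let $f(\x)\le c$, and put $\y_0=\x$,
$\y_i=g_i(\y_{i-1})$, and $\vs=g(\x)-\x$. Comparing the minimizer $\y_i$ with
the candidate $\y_{i-1}$ in \eqref{eqn:gi} gives
\[
f(\y_{i-1})-f(\y_i)\ge D_\phi(\y_i,\y_{i-1})\ge0,
\]
so every $\y_i$ lies in $K$. The increments $\y_i-\y_{i-1}\in E_i$ are
orthogonal and sum to $\vs$. Summing over $i$ therefore yields
\[
f(\x)-f(g(\x))\ge\frac\sigma2\sum_{i=1}^m\|\y_i-\y_{i-1}\|^2
=\frac\sigma2\|\vs\|^2 .
\]
By \eqref{eqn:opt}, $\nabla_if(\y_i)=\nabla_i\phi(\y_{i-1})-\nabla_i\phi(\y_i)$,
and so
\[
\|\nabla_if(\x)\|\le\rho\|\x-\y_i\|+\rho\|\y_i-\y_{i-1}\|\le2\rho\|\vs\|.
\]
Thus $\|\nabla f(\x)\|^2\le4m\rho^2\|\vs\|^2$, and \eqref{eqn:descent} holds
with $a=\sigma/(1+4m\rho^2)$.
\end{proof}

\end{document}
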